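# Reconstruction of $m,n$-patterns with convex cells: under bounded crowding the dimension is halved, to within one

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unit cube in $R^d$, $d\ge3$, is divided into at most $n$ convex cells, each carrying one of $m\ge 2$ colors. The colors are read at $r$ points chosen in advance, and the loss is the volume wrongly colored. For a single convex body the minimax rate is $r^{-2/(d+1)}$. For $n\le r\le cn^2$ we prove that every design and every rule have maximum risk at least $c(n/r)^{4/(d+2)}$ if $d$ is even or $d=3$, and at least $c(n/r)^{4/(d+1)}$ for the other $d$. Conversely, suppose that the crowding, defined as the integrated squared overlap of the doubled cells, is bounded. Then a rule attains $(n/r)^{4/(d+4)}$ up to logarithms. The lower bounds also hold under this restriction, so these patterns behave like separate convex bodies of a dimension between $\lfloor d/2\rfloor$ and $d/2+1$. Without the restriction we obtain the exponent $4/(d+6)$, with an additional factor of Kakeya type that we do not estimate.

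## 1. Introduction and summary

Switzer (1967) asked how accurately a colored region of Euclidean space can be reconstructed from the colors at finitely many points. His patterns were stationary and isotropic random processes. Moore (1974) replaced these assumptions by a bound $n$ on the number of cells, and proved that Bayes and minimax rules exist. His theory is confined to $[0,1]$, where the cells are intervals. Here we carry Moore's formulation into Switzer's setting by taking the cells to be convex, and we ask how small the risk can be made.

On the line and in the plane, a partition into $n$ convex cells is described by $O(n)$ parameters, and the risk is of order $n/r$ up to logarithms. In higher dimensions the number of adjacent pairs of cells can be quadratic, even for Voronoi cells (Klee (1980)). The spaces of all convex partitions were studied by León and Ziegler (2015).

Two upper bounds follow from standard methods. Counting one hyperplane for each pair of cells gives $n^2/r$, up to logarithms, which is useless when $r\le n^2$. Treating each cell as an arbitrary convex body gives $(n/r)^{2/(d+1)}$, up to logarithms. This second exponent comes from the work of Dudley (1974), Bronshtein (1976), and Bárány and Larman (1988), and it is optimal for one body; see Korostelev and Tsybakov (1993), Mammen and Tsybakov (1995), and the survey of Brunel (2018). It need not be optimal here, because a cell cannot bulge unless its neighbors give way while remaining convex. We know of no published lower bound of larger order than $n/r$, apart from logarithms, for the volume loss.

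Section 2 defines the patterns and their *crowding*. Let $R(m,n,r,\Lambda)$ be the minimax risk over patterns with crowding at most $\Lambda$. Put

$$\nu_d=\frac4{d+2}\quad(d\text{ even, or }d=3),\qquad \nu_d=\frac4{d+1}\quad(d\ge5\text{ odd}).$$

Our main result is that, for $d\ge3$, $m\ge2$, $\Lambda\ge\Lambda_d$ and $n\le r\le cn^2$,

$$c\left(\frac nr\right)^{\nu_d}\le R(m,n,r,\Lambda)\le C\left(\frac{\sqrt\Lambda\,n\log^2(mr)}{r}\right)^{4/(d+4)}. \tag{1.1}$$

Here and below, $c$, $C$ and $\Lambda_d$ are positive constants depending only on $d$, and $c$, $C$ may change from line to line. If the exponents are written as $2/(k+1)$, the lower bound has $k\ge\lfloor d/2\rfloor$ and the upper bound has $k=d/2+1$.

The lower bound is proved in Section 3 by means of an explicit a priori distribution. It applies in particular to the class of all convex patterns, and shows that the rate $n/r$ fails in every dimension $d\ge3$. Section 4 contains the geometric inequality responsible for the halving. Section 5 derives a reconstruction rule from it.

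Two points remain unsettled. The exponents in (1.1) are both asymptotic to $4/d$, but they are not equal. Also, the upper bound deteriorates when the crowding is large. Section 6 reduces the removal of this restriction to a covering problem of Kakeya type.

## 2. Convex $m,n$-patterns

Let $I=[0,1]^d$, and let $|\cdot|$ denote volume when applied to a set. A *convex body* is a compact convex set with interior points.

**Definition.** A *convex $n$-partition* is a list $P=(P_1,\dots,P_n)$ of sets, each a convex body or empty, with disjoint interiors and union $I$. The *label* of $x\in I$ is the least $i$ with $x\in P_i$. A *convex $m,n$-pattern* is such a partition together with a color in $\{1,\dots,m\}$ for each label.

Adjacent cells may have the same color. On the line this makes no difference, since such cells can be merged.

For a convex body $A$ with centroid $a$, let $A^*=2A-a$. This is $A$ doubled about its centroid. Put $\emptyset^*=\emptyset$ and

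$$N_P=\sum_i 1_{P_i^*},\qquad\text{so that}\qquad\int_{R^d}N_P=2^d. \tag{2.1}$$

**Definition.** The *crowding* of $P$, and of any pattern built on $P$, is $\int_{R^d}N_P^2$.

The crowding lies between $2^d$ and $2^dn$. A bound on it imposes no bound on the relative sizes of the cells, their elongation, or their numbers of faces.

For example, suppose that each $P_i^*$ lies in a box parallel to the axes with volume at most $K|P_i|$. Let $\mathcal M$ be the strong maximal operator, which is bounded on $L^2$. For $g\ge0$ we have $\int gN_P\le K\int_I\mathcal Mg\le CK\|g\|_2$. Thus the crowding is at most $CK^2$. Section 3 gives examples of a quite different kind.

A *design* is a probability distribution on $I^r$, so fixed sample points are included. Only the colors at the sample points are observed, and not the labels. A *reconstruction rule*, possibly randomized, measurably produces a coloring of $I$ from these data. The loss is the volume of the set where this coloring is wrong.

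The number $R(m,n,r,\Lambda)$ is the infimum, over designs and rules, of the maximum expected loss over convex $m,n$-patterns with crowding at most $\Lambda$. We allow $\Lambda=\infty$.

## 3. An unfavorable a priori distribution

We look for many regions whose colors can be changed independently while all cells remain convex.

For a convex body $A$ put $A^+=\{2x-y:x,y\in A\}$. This set contains $A^*$. The operation preserves inclusions and commutes with products and affine maps. For a parallelepiped it gives the concentric copy three times as large.

**Definition.** A *switch family* of type $(n_1,L,w)$ consists of two-color patterns $\alpha_\omega$, $\omega\in\{1,2\}^L$, and essentially disjoint *blocks* $G_1,\dots,G_L$ such that:

1. each pattern has at most $n_1$ cells, and no point lies in $A^+$ for more than $C$ of its cells $A$;
2. $w/2\le|G_g|\le w$ for every $g$;
3. up to null sets, $\alpha_\omega$ has color $\omega_g$ on $G_g$, and its colors outside the blocks do not depend on $\omega$.

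A family constructed in any box can be transferred to $I$ by an affine map. The next argument is the hypercube method of Assouad (1983), with a random translation that prevents the design from aiming at the blocks.

**Proposition 3.1.** *Suppose there is a switch family of type $(n_1,L,w)$, and let $M\ge 2rw$ be a positive integer. There is an a priori distribution on two-color patterns with at most $Mn_1+2d$ cells and crowding at most $\Lambda_d$ under which every design and every rule have risk at least $2^{-d-3}Lw$.*

**Proof.** Let $T$ be uniform on $[0,\frac12]^d$. Cut $T+[0,\frac12]^d$ into $M$ equal parallel slabs. In each slab put an affine copy of an independent, uniformly chosen member of the family. Fill the rest of $I$ with at most $2d$ boxes of color 1.

The doubled cells of a slab lie in the tripled slab, so $N_P\le C$. By (2.1), the crowding is bounded by a constant $\Lambda_d$.

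Each of the $ML$ blocks has volume between $2^{-d-1}w/M$ and $2^{-d}w/M$. Since $T$ has density $2^d$, a given block contains a given point with probability at most $w/M$. It therefore contains no sample point with probability at least $\frac12$. Almost surely no sample point falls in the exceptional null sets.

Given $T$ and the data, the color of an unsampled block is uniform on $\{1,2\}$. The expected loss on that block is thus at least half its volume. Summing over the blocks gives the result. □

We now prepare the pieces of the two constructions. Let $k\ge2$ and $\rho\ge2$ be integers, and let

$$J=[0,\rho]^{k-1}\times[0,k\rho^2+1],$$

with points written $(y,z)$. Let $\phi$ be the function on the line that equals $t^2$ at the integers and is linear between them. For $a\in Z^{k-1}$ put

$$\psi(y)=\sum_i\phi(y_i),\qquad t_a(y)=2a\cdot y-a\cdot a .$$

The function $\psi$ is convex, and it is affine on each unit lattice cube. Moreover,

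$$\psi(y)-t_a(y)=\sum_i\phi(y_i-a_i)\ge\|y-a\|_1, \tag{3.1}$$

with equality when $\|y-a\|_\infty\le1$.

For integers $0\le l\le\rho^2$ define the convex body

$$S_l=\{(y,z)\in J:z\ge\psi(y)+l\}.$$

For $l<\rho^2$ and $a\in V=\{1,\dots,\rho-1\}^{k-1}$ define the *cap*

$$\sigma_{l,a}=S_l\cap\{z\le t_a(y)+l+\tfrac12\}=\{\|y-a\|_1\le z-t_a(y)-l\le\tfrac12\}.$$

By (3.1), these caps have disjoint interiors and $\sigma_{l,a}\subset S_l\setminus S_{l+1}$. Each has volume $1/(2\,k!)$. For $E\subset V$ put

$$S_l^E=S_l\cap\bigcap_{a\in V\setminus E}\{z\ge t_a(y)+l+\tfrac12\}.$$

This is a convex body. Up to a null set it is the union of $S_l^\emptyset$ and the caps $\sigma_{l,a}$ with $a\in E$.

Cut the differences $J\setminus S_0$ and $S_l^\emptyset\setminus S_{l+1}$ into the parts lying over the unit lattice cubes, and take closures. The parts are convex bodies, because $\psi$ is affine on each cube. Call them *columns* and *fillers*, respectively. Caps, columns and fillers are together called *tiles*.

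We shall need the fact that

$$\text{no point lies in }\tau^+\text{ for more than }C\text{ tiles }\tau. \tag{3.2}$$

For columns this is clear from their projections. The cap $\sigma_{l,a}$, and the filler of level $l$ over the cube with lowest corner $a$, both lie in the parallelepiped

$$\{\|y-a\|_\infty\le1,\ |z-t_a(y)-l|\le k\}.$$

A point belongs to at most $7^{k-1}(6k+1)$ of the tripled parallelepipeds, which proves (3.2).

**Proposition 3.2.** *Let $d\ge4$ and $k=\lfloor d/2\rfloor$. For every integer $\rho\ge2$ there is a switch family with*

$$n_1=5\rho^{k+1},\qquad w\le\rho^{-2k-2},\qquad Lw\ge c\rho^{-2}.$$

**Proof.** It suffices to treat $d=2k$, since for odd $d$ we may multiply every cell by an interval. We work in $J\times J$. The blocks are

$$\sigma_{l,a}\times\sigma_{l,b},\qquad 0\le l<\rho^2,\quad a,b\in V.$$

Given colors $\omega(l,a,b)$ for them, put

$$E(l,b)=\{a:\omega(l,a,b)=1\},\qquad F(l,a)=\{b:\omega(l,a,b)=2\}.$$

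Take as cells

$$S_l^{E(l,b)}\times\sigma_{l,b}\ \text{ with color 1},\qquad \sigma_{l,a}\times S_l^{F(l,a)}\ \text{ with color 2}.$$

These are products of convex bodies. The first consists of $S_l^\emptyset\times\sigma_{l,b}$ and the blocks of color 1 with second factor $\sigma_{l,b}$. The second consists of $\sigma_{l,a}\times S_l^\emptyset$ and the blocks of color 2 with first factor $\sigma_{l,a}$. Hence, whatever $\omega$ is, the cells of level $l$ partition $(S_l\times S_l)\setminus(S_l^\emptyset\times S_l^\emptyset)$ up to a null set.

The remaining cells have color 1 and do not depend on $\omega$. Let $(X,Y)$ be $(J,S_0)$ or $(S_l^\emptyset,S_{l+1})$. Partition $(X\times X)\setminus(Y\times Y)$ into the sets $\tau\times X$ and $Y\times\tau$, where $\tau$ runs over the tiles of $X\setminus Y$. The last cell is $S_{\rho^2}\times S_{\rho^2}$.

Each tile $\tau$ gives two cells, one inside $\tau\times J$ and one inside $J\times\tau$. Thus there are at most $4\rho^{k+1}+2\rho^{k-1}+1\le5\rho^{k+1}$ cells, and (3.2) gives condition 1.

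There are $L=\rho^2(\rho-1)^{2k-2}$ blocks. After transfer to $I$, each has volume $w=(2\,k!\,|J|)^{-2}$. Since $\rho^{k+1}\le|J|\le(k+1)\rho^{k+1}$, the stated estimates follow. □

Dimension three needs a different construction. Its arrangement of slabs and caps was suggested by the quadratic example for weighted Voronoi diagrams of Aurenhammer and Edelsbrunner (1984).

**Proposition 3.3.** *Let $d=3$. For every integer $\rho\ge2$ there is a switch family with*

$$n_1=4\rho,\qquad w\le\rho^{-6},\qquad Lw\ge c\rho^{-4}.$$

**Proof.** Take $k=2$ and work in $J\times[0,2\rho]$, with last coordinate $x$. For $a\in V$ let $f_a$ be linear between consecutive integers, with

$$f_a(i)=\frac14+\frac{i^2+\delta_{a,i}}{32\rho^2},\qquad 0\le i\le2\rho.$$

Here $\delta_{a,i}=0$ for even $i$, and $\delta_{a,i}\in\{0,1\}$ is arbitrary for odd $i$. The second differences are nonnegative, so $f_a$ is convex. Also $\frac14\le f_a\le\frac38$.

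Put $u_a=t_a(y)+\frac12-z$. On $S_0$ this function is positive only in $\sigma_{0,a}$. The cells of color 2 are

$$\{(y,z,x)\in S_0\times[0,2\rho]:u_a\ge f_a(x)\},\qquad a\in V.$$

They are disjoint, and they are convex because $f_a$ is convex. The cells of color 1 are the products of the columns with $[0,2\rho]$, together with

$$\{(y,z,x)\in S_0\times[i-1,i]:u_a\le f_a(x)\text{ for all }a\},\qquad1\le i\le2\rho.$$

The latter are convex because each $f_a$ is affine on $[i-1,i]$. These sets partition the box into at most $4\rho$ cells. Each lies in its own slab $J\times[i-1,i]$ or in its own prism $\tau\times[0,2\rho]$, so condition 1 holds.

Changing $\delta_{a,i}$ changes the color exactly on the region of $\sigma_{0,a}\times[i-1,i+1]$ where $u_a$ lies between the two versions of $f_a$. These $L=\rho(\rho-1)$ regions are the blocks.

The cap has width $1-2u$ in the $y$ coordinate at level $u_a=u$, and this width lies in $[\frac14,\frac12]$ at the levels concerned. So each block has volume between $1/(128\rho^2)$ and $1/(64\rho^2)$. Dividing by the volume $2\rho^2(2\rho^2+1)$ of the box completes the proof. □

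**Theorem 3.1.** *Let $d\ge3$, $m\ge2$, $\Lambda_d\le\Lambda\le\infty$ and $n\le r\le cn^2$. There is an a priori distribution on convex $m,n$-patterns with crowding at most $\Lambda$ under which every design and every rule have risk at least $c(n/r)^{\nu_d}$. In particular,*

$$R(m,n,r,\Lambda)\ge c(n/r)^{\nu_d}.$$

**Proof.** Put $\beta=5$ if $d=3$, and $\beta=\lfloor d/2\rfloor+1$ otherwise. Propositions 3.2 and 3.3 give switch families with

$$n_1\le5\rho^\beta,\qquad n_1w\le5\rho^{-\beta},\qquad Lw\ge c\rho^{-\beta\nu_d}.$$

Choose $\rho=\lceil(40r/n)^{1/\beta}\rceil$. If the constant in $r\le cn^2$ is small enough, then $n\ge4d$ and $n_1\le n/2$.

Let $M=\lfloor n/(2n_1)\rfloor$, so that $M\ge n/(4n_1)$. Then $Mn_1+2d\le n$, and

$$rw/M\le4(r/n)\,n_1w\le20(r/n)\rho^{-\beta}\le\tfrac12.$$

Proposition 3.1 now gives the result. □

## 4. Comparison of two partitions

For convex $n$-partitions $P$ and $Q$, put

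$$D(P,Q)=\sum_{i\ne j}|P_i\cap Q_j|.$$

This is the volume on which the labels differ, so it satisfies the triangle inequality.

**Definition.** $P$ and $Q$ are *$v$-close* if, for every $i$, all convex subsets of $P_i\setminus Q_i$ and of $Q_i\setminus P_i$ have volume at most $v$.

When $P$ and $Q$ are $v$-close, each region $P_i\cap Q_j$ with $i\ne j$ lies in a small cap of $P_i$ and also in a small cap of $Q_j$. The classical estimate uses only one of these two facts. We use both, by covering each cap with small copies of the difference body of its own cell.

The covering is supplied by the following proposition, whose proof is given in the Appendix. It is related to the cap coverings of Bárány and Larman (1988) and to the rolling-ball estimate of Schütt and Werner (1990).

**Proposition 4.1.** *Let $A$ be a convex body and let $s,\theta\in(0,1]$. There is a Borel set $Z_A\subset A$ with*

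$$|Z_A|\le C(s^2+s\theta)|A|$$

*such that, for every closed half-space $H$, the set $(A\cap H)\setminus Z_A$ is covered by at most*

$$\frac{C|A\cap H|}{\theta s^d|A|}$$

*translates of $s(A-A)$. In particular, that set is empty if this number is less than one.*

**Proposition 4.2.** *There is $s_0\in(0,1)$, depending only on $d$, with the following property. Let $P,Q$ be $v$-close, let $0<s\le s_0$, and suppose $nv\le s^{(d+4)/2}$. Then there is a set $Z$ with $|Z|\le Cs^2$ such that, for all $i\ne j$,*

$$|(P_i\cap Q_j)\setminus Z|\le C(nv)^2s^{-d-2}\,|P_i^*\cap Q_j^*|. \tag{4.1}$$

**Proof.** We choose a set $Z_A$ for every nonempty cell $A$ of either partition. There are three cases.

(a) If $|A|\le s^2/n$, take $Z_A=A$.

(b) If $s^2/n<|A|<s/n$, apply Proposition 4.1 with both parameters equal to $s_A=s/\sqrt{n|A|}$, which lies in $(\sqrt s,1)$. Then $|Z_A|\le Cs^2/n$. When $|A\cap H|\le v$, the number of translates is at most

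$$\frac{Cv}{s_A^{d+1}|A|}=\frac{Cnv}{s^2s_A^{d-1}}\le Cs^{(d+4)/2-2-(d-1)/2}=C\sqrt s .$$

This is less than one if $s_0$ is small, and then $A\cap H\subset Z_A$.

(c) If $|A|\ge s/n$, apply Proposition 4.1 with parameters $s$ and $\theta=s/(n|A|)$. Then $|Z_A|\le Cs^2(|A|+1/n)$. When $|A\cap H|\le v$, the number of translates is at most $Cnv\,s^{-d-1}$.

Let $Z$ be the union of all the $Z_A$. Summing the three estimates gives $|Z|\le Cs^2$.

Fix $i\ne j$ such that $A=P_i$ and $B=Q_j$ intersect. There is a closed half-space $H\supset Q_j$ whose interior misses $Q_i$. The set $A\cap\operatorname{int}H$ is a convex subset of $P_i\setminus Q_i$, so $|A\cap H|\le v$. Likewise there is a closed half-space $H'\supset P_i$ with $|B\cap H'|\le v$. The set $A\cap B$ lies in both $A\cap H$ and $B\cap H'$.

If either cell falls under (a) or (b), the left side of (4.1) is therefore zero. Suppose both fall under (c), and put

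$$K=(A-A)\cap(B-B).$$

The intersection of a translate of $s(A-A)$ with a translate of $s(B-B)$ lies in a translate of $2sK$. Counting pairs of translates, we obtain

$$|(A\cap B)\setminus Z|\le C\,(nv\,s^{-d-1})^2\,s^d\,|K|. \tag{4.2}$$

Let $a$ be the centroid of $A$. The classical inclusion $a-A\subset d(A-a)$ gives $A-A\subset(d+1)(A-a)$. Since $A^*=A+(A-a)$, every $x\in A$ satisfies $x+(A-A)/(d+1)\subset A^*$. The same holds for $B$. Taking $x\in A\cap B$, we find

$$x+K/(d+1)\subset A^*\cap B^*.$$

Thus $|K|\le(d+1)^d|A^*\cap B^*|$, and (4.1) follows from (4.2). □

The square on $nv$ in (4.1) is what doubles the exponent.

**Theorem 4.1.** *If $P$ and $Q$ are $v$-close and both have crowding at most $\Lambda$, then*

$$D(P,Q)\le C(\sqrt\Lambda\,nv)^{4/(d+4)}.$$

**Proof.** Put $s=(\sqrt\Lambda\,nv)^{2/(d+4)}$. If $s>s_0$, the assertion follows from $D\le1$. Otherwise Proposition 4.2 applies, since $\Lambda\ge1$. By the Cauchy–Schwarz inequality,

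$$\sum_{i,j}|P_i^*\cap Q_j^*|=\int N_PN_Q\le\Lambda .$$

Hence $D(P,Q)\le Cs^2+C\Lambda(nv)^2s^{-d-2}\le Cs^2$. □

## 5. A reconstruction rule

Theorem 4.1 concerns labels, while only colors are observed. We pass from one to the other through metric entropy. The tools are standard: random extraction as in Dudley (1978), and selection from a finite net as in Benedek and Itai (1991).

We also use the $\varepsilon$-net theorem (Haussler and Welzl (1987); Blumer et al. (1989)). Applied to open ellipsoids, it says that $Cu^{-1}\log(2/u)$ independent uniform points meet every open ellipsoid in $I$ of volume at least $u$, with probability at least $\frac34$. By John's theorem, a convex set of volume greater than $v$ contains an open ellipsoid of volume $d^{-d}v$. Consequently, for $0<v\le1$,

$$q=\lceil Cv^{-1}\log(2/v)\rceil \tag{5.1}$$

uniform points meet the interior of every convex subset of $I$ of volume greater than $v$, with probability at least $\frac34$.

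**Proposition 5.1.** *Let $0<\nu<1$ and $\Gamma\ge n$. Let $\mathcal P$ be a nonempty class of convex $n$-partitions such that, for every $v>0$, any two $v$-close members satisfy $D(P,Q)\le(\Gamma v)^\nu$. Then the following hold, with constants depending on $d$ and $\nu$.*

(i) *For $0<\varepsilon\le1$, the class $\mathcal P$ has an $\varepsilon$-net for $D$ whose cardinality has logarithm at most $C\Gamma\varepsilon^{1-1/\nu}\log^2(2\Gamma/\varepsilon)$.*

(ii) *For $m\ge2$ and $r$ independent uniform sample points, there is a rule with risk at most $C(\Gamma\log^2(mr)/r)^\nu$ at every $m$-color pattern built on a member of $\mathcal P$.*

**Proof.** (i) Fix $P^0\in\mathcal P$. Let $\mathcal F\subset\mathcal P$ be a finite set whose members are within $2\varepsilon$ of $P^0$ and at mutual distances greater than $\varepsilon$. Put $v=\varepsilon^{1/\nu}/\Gamma$. No two members of $\mathcal F$ are $v$-close.

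Draw $q$ uniform points, with $q$ as in (5.1). With probability at least $\frac34$, distinct members of $\mathcal F$ give distinct label vectors at these points.

By Markov's inequality, a given member differs from $P^0$ at more than $8\varepsilon q$ of the points with probability at most $\frac14$. So, with probability at least $\frac12$, at least half the members differ from $P^0$ at no more than $8\varepsilon q$ points. Some sample has both properties, and counting label vectors gives

$$\operatorname{card}\mathcal F\le2(qn+1)^{8\varepsilon q}.$$

Therefore

$$\log\operatorname{card}\mathcal F\le C\Gamma\varepsilon^{1-1/\nu}\log^2(2\Gamma/\varepsilon).$$

Taking $\mathcal F$ maximal, we see that the same quantity bounds the logarithm of the number of $\varepsilon$-balls needed to cover a $2\varepsilon$-ball. Start with one ball of radius 1 and halve the radius repeatedly. Since $1/\nu>1$, the sum of the resulting bounds is at most a constant times the last. This proves (i).

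(ii) Put $\varepsilon=(\Gamma\log^2(mr)/r)^\nu$. We may assume $\varepsilon<1$. Color the partitions of an $\varepsilon$-net in all possible ways, obtaining a finite set $\mathcal N$ of patterns. By (i),

$$\log\operatorname{card}\mathcal N\le n\log m+C\Gamma\varepsilon^{1-1/\nu}\log^2(mr)\le Cr\varepsilon .$$

The rule chooses the first member $\hat\beta$ of $\mathcal N$ having the fewest disagreements with the observed colors.

Fix the true pattern. For $\beta\in\mathcal N$ let $\ell_\beta$ be the loss and $X_\beta$ the number of disagreements. The variable $X_\beta$ is binomial, so $E e^{-X_\beta}\le e^{-r\ell_\beta/2}$. Jensen's inequality then gives

$$E\max_\beta\,(r\ell_\beta/2-X_\beta)\le\log\operatorname{card}\mathcal N.$$

Some member of $\mathcal N$ has loss at most $\varepsilon$, and hence $EX_{\hat\beta}\le r\varepsilon$. It follows that

$$E\ell_{\hat\beta}\le2\varepsilon+2r^{-1}\log\operatorname{card}\mathcal N\le C\varepsilon .\qquad\square$$

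**Theorem 5.1.** *For $m\ge2$, $n,r\ge1$ and $2^d\le\Lambda<\infty$,*

$$R(m,n,r,\Lambda)\le C\left(\frac{\sqrt\Lambda\,n\log^2(mr)}{r}\right)^{4/(d+4)}.$$

*The bound is attained with independent uniform sample points, by a rule whose output is a convex $m,n$-pattern.*

**Proof.** By Theorem 4.1, the partitions with crowding at most $\Lambda$ satisfy the hypothesis of Proposition 5.1 with $\nu=4/(d+4)$ and $\Gamma=C\sqrt\Lambda\,n$. □

Theorems 3.1 and 5.1 together give (1.1). For any a priori distribution on this class, the averaging argument of Moore (1974, Theorem 3.1) also yields fixed sample points whose Bayes risk satisfies the same upper bound.

## 6. Patterns with arbitrary crowding

For comparison, we first record the classical bound. Bárány and Larman (1988) showed that the caps of volume at most $v$ of a convex body $A$ cover a volume at most $Cv^{2/(d+1)}|A|^{(d-1)/(d+1)}$. By Hölder's inequality, any two $v$-close partitions satisfy $D(P,Q)\le C(nv)^{2/(d+1)}$. Proposition 5.1 then gives the exponent $2/(d+1)$ with no condition on crowding. The next theorem identifies the only obstacle to nearly doubling it in high dimensions.

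**Definition.** Let $h_d(q)$ be the least number $h$ with the following property. Whenever $U\subset R^d$ is measurable and each of at most $q$ convex bodies has at least half its volume in $U$, the union of these bodies has volume at most $h|U|$.

Clearly $1\le h_d(q)\le2q$. Estimating $h_d$ is a problem of Kakeya type. In the plane, the maximal theorem of Katz (1999) bounds it by a power of $\log q$.

**Theorem 6.1.** *For $m\ge2$ and $n,r\ge1$,*

$$R(m,n,r,\infty)\le C\left(\frac{h_d(n^2)^{1/2}\,n\log^2(mr)}{r}\right)^{4/(d+6)}.$$

**Proof.** Write $h=h_d(n^2)$. Let $P,Q$ be $v$-close, and put $s=(\sqrt h\,nv)^{2/(d+6)}$. We show that $D(P,Q)\le Cs^2$. We may suppose $s\le s_0$, and then Proposition 4.2 applies.

Let $U=\{N_P>h/s^2\}$. By (2.1), $|U|\le2^ds^2/h$. For each pair $i\ne j$ with $|P_i\cap Q_j|>0$, let $W_{ij}=P_i^*\cap Q_j^*$. This convex body contains $P_i\cap Q_j$.

The bodies $W_{ij}$ having at least half their volume in $U$ cover a volume at most $2^ds^2$. So these pairs contribute at most $2^ds^2$ to $D(P,Q)$. For the other pairs,

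$$\sum|W_{ij}|\le2\int_{R^d\setminus U}N_PN_Q\le2^{d+1}h/s^2 .$$

By (4.1), their contribution is at most $Cs^2+Ch(nv)^2s^{-d-4}\le Cs^2$.

Proposition 5.1, with $\nu=4/(d+6)$ and $\Gamma=C\sqrt h\,n$, completes the proof. □

Thus, if $h_d(q)=q^{o(1)}$, the exponent $4/(d+6)$ holds for all convex patterns, apart from a factor $r^{o(1)}$ when $r\ge n$ and $m$ is fixed. We do not know whether this estimate for $h_d$ is true when $d\ge3$. None of the results leading to (1.1) depends on it.

## 7. Appendix

This section contains the proof of Proposition 4.1.

The statement is affine invariant. By John's theorem we may assume $\mathbb B\subset A\subset d\,\mathbb B$, where $\mathbb B$ is the Euclidean unit ball. Let $p$ be the gauge of $A$. It is convex and 1-Lipschitz, and $\|x\|/d\le p(x)\le\|x\|$.

With $u$ uniform in $\mathbb B$, define

$$\Delta(x)=E\,p(x+s\|x\|u)-p(x).$$

This function is nonnegative and positively homogeneous of degree one.

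Let $\xi$ be uniform on the unit sphere and independent of $u$. The distribution of $\xi+su$ is rotation invariant, so its direction is uniform and independent of its length. Also $E\|\xi+su\|\le(1+s^2)^{1/2}$. Consequently

$$E\Delta(\xi)=\big(E\|\xi+su\|-1\big)\,Ep(\xi)\le s^2. \tag{7.1}$$

Set

$$Z_A=\{x\in A:p(x)+2^d\Delta(x)+s\theta>1\}.$$

On the ray in direction $\xi$, this set is an interval of length

$$\frac1{p(\xi)}-\frac{1-s\theta}{p(\xi)+2^d\Delta(\xi)}\le2^dd^2\Delta(\xi)+ds\theta .$$

Integration in polar coordinates and (7.1) give the required bound on $|Z_A|$.

We claim that for each $x\in A\setminus Z_A$ there is a symmetric convex set $L_x\subset(s/4)\mathbb B$ with

$$x+L_x\subset A,\qquad|L_x|\ge c\,\theta s^d. \tag{7.2}$$

If $\|x\|\le\frac12$, take $L_x=(s/4)\mathbb B$. Otherwise let $g$ be a subgradient of $p$ at $x$, so that $\|g\|\le1$. The function

$$f(w)=p(x+w)-p(x)-g\cdot w$$

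is convex and nonnegative, and its mean over $s\|x\|\mathbb B$ is $\Delta(x)$. For $\|w\|\le s\|x\|/2$, apply Jensen's inequality on the ball of radius $s\|x\|/2$ about $w$. This gives $f(w)\le2^d\Delta(x)$. Now take

$$L_x=\{w:\|w\|\le s/4,\ |g\cdot w|\le s\theta\}.$$

Its volume is at least $\theta(s/4)^d|\mathbb B|$. For $w\in L_x$ we have

$$p(x+w)\le p(x)+s\theta+2^d\Delta(x)\le1,$$

which proves (7.2).

Finally, let $H$ be a closed half-space. Choose a maximal subset of $(A\cap H)\setminus Z_A$ with mutual distances greater than $s$. The sets $x+L_x$ attached to its points are disjoint. By symmetry, each has at least half its volume in $A\cap H$. The number of points is therefore at most $C|A\cap H|/(\theta s^d)$.

The balls of radius $s$ about these points cover $(A\cap H)\setminus Z_A$. Since $s\mathbb B\subset s(A-A)$ and $|A|\le C$, the proposition follows. □
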